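\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\bd}{{\bm\delta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mc}{M_{\mathrm{cone}}}
\DeclareMathOperator{\tr}{tr}
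\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Asymptotically optimal codes for Gaussian channels with unknown monotone mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Immink and Weber modelled charge leakage in flash memory by an unknown affine function applied after Gaussian noise, and Blackburn asked how rate and error correction are related in their model. This paper allows the leakage to be any strictly increasing function, so that only the order of the voltages can be used. For real codewords of length $n$, with a fixed bound $P$ on the signal to noise ratio and a fixed average word error probability, the size of an optimal code is determined up to a factor $1+o(1)$. It is Shannon's cone-packing bound multiplied by $(\log n)^{-P/2}$ and by an explicit constant. In the same regime, minimum Pearson distance decoding of the normal scores loses only a bounded number of bits.
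\end{abstract}

\section{Introduction}

We first fix some notation. Logarithms are natural, and $\bo\in\bR^n$ is the all-one vector. A vector $\bx\in\bR^n$ has mean $\overline{\bx}$, and we put $\zeta(\bx)=\bx-\overline{\bx}\bo$ and $\sigma_\bx=|\zeta(\bx)|$, where $|\cdot|$ is Euclidean length. The Pearson correlation $\rho_{\bu,\bv}$ is the cosine of the angle between $\zeta(\bu)$ and $\zeta(\bv)$, and $1-\rho_{\bu,\bv}$ is the Pearson distance. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\gamma$ is Euler's constant.

We study the channel that turns $\bx$ into the vector $\br$ with entries
\[
r_i=g(x_i+\nu_i).
\]
The $\nu_i$ are independent standard normal variables, and $g:\bR\to\bR$ is an unknown strictly increasing function. In flash memory $x_i$ is the intended voltage of a cell, $\nu_i$ is the writing error, and $g$ describes the charge leakage. A \emph{code} is a list of $M$ vectors, each satisfying $\sigma_\bx^2\le nP$. Let $M(n,\eps)$ be the largest size of a code with a single decoder whose average word error probability is at most $\eps$ for every $g$.

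Immink and Weber~\cite{IW} took $g$ to be affine, and decoded by minimising Pearson distance. The largest $q$-ary codes for their channel in the absence of noise were found in~\cite{WIB}. Blackburn~\cite{Bl} derived a maximum likelihood rule, and asked how the rate of an optimal code depends on its ability to correct errors when noise is present. He observes that leakage is monotone; that it is affine is a further assumption. Without that assumption we are in the setting of rank modulation~\cite{CK,JMSB}, where errors are usually measured by a metric on permutations~\cite{BM}. We answer Blackburn's question for monotone leakage and Gaussian noise, at fixed error probability.

The answer is expressed in terms of Shannon's cone-packing bound~\cite{Sh} in dimension $n-1$. When $\sigma_\bx^2=nP$, define $\rho_\eps$ and $\Mc$ by
\[
\Pr(\rho_{\bx,\bx+\bnu}\le\rho_\eps)=\eps,\qquad \Mc=1/\Pr(\rho_{\bx,\bnu}>\rho_\eps).
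\]
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for fixed $P>0$ and $0<\eps<1$, as $n\to\infty$,
\begin{equation}
\label{eqn:main}
M(n,\eps)=(1+o(1))\,e^{-\gamma-\Delta_n}\Mc,
\end{equation}
where
\begin{equation}
\label{eqn:Delta}
\Delta_n=\frac P2\log(2\log n)-\frac12\log\frac{\Gamma(P+3)}2-\frac{P^3}{2(1+P)^2}.
\end{equation}
This is completely explicit. With $z_\eps=\Phi^{-1}(1-\eps)$ and $V=P(2+P)/(2(1+P)^2)$,
\begin{align}
\label{eqn:cone}
\log\Mc={}&\frac n2\log(1+P)-z_\eps\sqrt{nV}+\frac12\log\frac{2\pi nP}{(1+P)^3}\\
&+\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)}z_\eps^2+\frac{P(15+8P)}{6(1+P)(2+P)}+o(1).\nonumber
\end{align}
In particular,
\[
\log M(n,\eps)=\frac n2\log(1+P)-z_\eps\sqrt{nV}+\frac12\log n-\frac P2\log\log n+O(1).
\]

The first three terms are those of the Gaussian channel with no mismatch~\cite{PPV,TT}. Shannon's bounds for that channel were expanded to constant order by Yavas, Kostina and Effros~\cite{YKE}, and the recent preprint~\cite{Gap} places the optimal size between $e^{-\gamma}$ and $1$ times the cone-packing bound, asymptotically. These results also cover affine leakage: an unknown offset removes one dimension, and a code whose words share a value of $\sigma_\bx$ can be decoded without knowing the gain. So~\eqref{eqn:main} shows that dropping the affine assumption divides the size of an optimal code by a factor of order $(\log n)^{P/2}$.

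The closest earlier work on ranks is in statistics. H\'ajek~\cite{Ha} showed that ranks lose no Kullback--Leibler information to first order. Bickel and van Zwet~\cite{BvZ} found the quantity $\log\log n+\log2+\gamma$ in the deficiency of the normal scores test against local alternatives, and Lee~\cite{Lee} treats the Gaussian ranking channel in the limit of weak signals. Here the signal has constant strength in each cell, and the upper bound must hold for every code. We use the hypothesis testing approach of~\cite{PPV}, the spectrum of normal order statistics found by Stephens~\cite{St}, and a Gaussian product inequality of Milman, Nakamura and Tsuji~\cite{MNT} together with the tilting argument of Mulgund~\cite{Mu}. That the composition of a code affects the constant term is known for discrete channels from the work of Moulin~\cite{Mo}.

We stress that our voltages are real numbers subject to an energy constraint. Codes over a fixed alphabet $\{0,1,\ldots,q-1\}$ are not treated, and our codes are found by random selection.

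Section~\ref{sec:prelim} contains conventions and preliminary lemmas. Section~\ref{sec:like} constructs a likelihood function that is almost unchanged by small monotone deformations. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of~\eqref{eqn:main}. Section~\ref{sec:compare} compares maximum likelihood decoding with a Pearson decoder, and Section~\ref{sec:comments} contains some comments.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $P$ and $\eps$ are fixed, $n\to\infty$, and estimates are uniform in the codeword. We write $\tO(u)$ for $O(u\log^cn)$ with some constant $c$. A quantity is \emph{negligible} if it is $O(\log^{-c}n)$ for every $c$, and $u\approx v$ means that $u-v$ is negligible. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. We write $N$ for a standard normal variable, $\chi_m$ for the length of a standard normal vector in $\bR^m$, and $H_0,H_1,\ldots$ for the orthonormal Hermite polynomials. The norm of $L^2(\phi)$ is $\|\cdot\|$. Put
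\[
\beta=1+P,\qquad \rho_*=\sqrt{P/\beta},\qquad Z=\{\bx\in\bR^n:\overline{\bx}=0\}.
\]
A \emph{rank event} is a subset of $\bR^n$ whose membership depends only on the relative order of the entries. A \emph{rank decoder} is one whose decoding regions are rank events. Such a decoder is unaffected by $g$.

\begin{lemma}
\label{lem:rank}
If some decoder for a code has error probability at most $\eps$ for every $g$, then so does some rank decoder.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Divide a long interval into $m$ short intervals, so that the law of each $\bx+\bnu$ is within $\eta$ in total variation of a law that is uniform on each box of the resulting grid and avoids boxes with a repeated side. Colour each $n$-set of positive integers as follows. For each way of listing it as $s_1,\ldots,s_n$, record the proportion of $\prod_i[s_i,s_i+1)$ decoded to each message, rounded down to a multiple of $\eta$. By Ramsey's theorem there are $m$ integers whose $n$-subsets all have the same colour. Let $g$ map the short intervals affinely, in order, onto the corresponding unit intervals. The proportions for any one of these $n$-subsets then define a randomised rank decoder with error probability at most $\eps+3\eta$. The best rank decoder does at least as well, for every $\eta$.
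\end{proof}

So we consider only rank decoders, and may assume that codewords satisfy $\bx\in Z$ and $|\bx|^2\le nP$. Let $\bP_\bx$ be the law of $\by=(\bx+\bnu)/\sqrt\beta$, and let $\bQ$ be the standard normal law on $\bR^n$. Under $\bP_\bx$, the direction of $\zeta(\by)$ has density $\exp\Lambda_{|\bx|}(\rho_{\bx,\by})$ with respect to the uniform law, where
\[
\Lambda_r(\rho)=\log\E\exp(r\rho\chi_{n-1}-r^2/2).
\]
Write $\Lambda=\Lambda_{\sqrt{nP}}$, $T(\by)=\Lambda(\rho_{\bx,\by})$ and $t_0=\Lambda(\rho_\eps)$. Let $\omega$ be the density of $T$ at $t_0$ under $\bP_\bx$ when $|\bx|^2=nP$.

Suppose that $\rho=\rho_*+\tO(n^{-1/2})$ and $r^2=nP+\tO(1)$. The density proportional to $s^{n-2}e^{r\rho s-s^2/2}$ on $s>0$ is strongly log-concave, so its mean is within $1$ of its mode, which is $\sqrt{n\beta}+\tO(1)$. Differentiating $\Lambda_r(\rho)$ in $\rho$ and in $r$ gives
\begin{equation}
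\label{eqn:Lambda}
\Lambda'(\rho)=n\sqrt{P\beta}+\tO(\sqrt n),\qquad \Lambda_r(\rho)\approx\Lambda(\rho).
\end{equation}
If $\rho_{\bx,\by}=\cos\alpha$, then under $\bP_\bx$ we have
\begin{equation}
\label{eqn:cot}
\cot\alpha=(|\bx|+N)/\chi_{n-2},
\end{equation}
with $N$ and $\chi_{n-2}$ independent.

Equation~\eqref{eqn:cone} is the calculation of~\cite{YKE} in dimension $n-1$. In brief, an Edgeworth expansion shows that at full energy the $\eps$-quantile of~\eqref{eqn:cot} is
\[
\sqrt P-z_\eps\sqrt{\frac{2+P}{2n}}+\frac{\sqrt P}n\Big(\frac54+\frac{z_\eps^2}2-\frac{P(z_\eps^2-1)}{12(2+P)}+o(1)\Big),
\]
and this is substituted into the measure $(1+o(1))\sin^{n-2}\alpha/(\sqrt{2\pi n}\cos\alpha)$ of a cap.

The next lemma says that a small independent perturbation of $T$ acts only through its mean.

\begin{lemma}
\label{lem:local}
The number $\omega$ has order $n^{-1/2}$. If $nP-\log^2n\le|\bx|^2\le nP$, there is a number $0\le s_\bx=\tO(1)$, zero when $|\bx|^2=nP$, with the following property. Let $T$ have its law under $\bP_\bx$. Let $W$ be independent of $T$, with $W=\tO(1)$ w.o.p.\ and $\E W^2\le n^{O(1)}$. Suppose that $J=T-W+o(1)$ w.o.p., and put $t_1=t_0-s_\bx-\E W$. Then, uniformly for $t=t_0+\tO(1)$,
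\begin{align}
\Pr(J\le t)&=\eps+\omega(t-t_1+o(1)),\label{eqn:cdf}\\
\E[e^{-J};J>t]&=(1+o(1))\,\omega e^{-t}.\label{eqn:tail}
\end{align}
\end{lemma}

\begin{proof}
Write $\chi=\chi_{n-2}$. At full energy, $\sqrt n(\cot\alpha-\sqrt P)$ has density
\[
u\mapsto\E\big[n^{-1/2}\chi\,\phi\big(\sqrt P(\chi-\sqrt n)+un^{-1/2}\chi\big)\big].
\]
This has bounded derivative and converges locally uniformly to a normal density. By~\eqref{eqn:Lambda}, $\omega$ has order $n^{-1/2}$, and the density of $T$ is $\omega(1+\tO(n^{-1/2}))$ within $\tO(1)$ of $t_0$. By~\eqref{eqn:Lambda} and~\eqref{eqn:cot}, reducing $|\bx|$ by $\tO(n^{-1/2})$ reduces $T$ by $s_\bx+o(1)$ w.o.p., for a deterministic $s_\bx$ as in the statement. Conditioning on $W$ now gives~\eqref{eqn:cdf}. Finally,
\[
\E[e^{t-J};J>t]=\int_0^\infty e^{-u}\Pr(t<J\le t+u)\,du.
\]
Apply~\eqref{eqn:cdf} for $u\le\log n$; the rest of the integral is at most $1/n$.
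\end{proof}

Taking $W=0$ at full energy, we find that
\begin{equation}
\label{eqn:cap}
\bQ(T>t)\sim\omega e^{-t}\text{ for }t=t_0+\tO(1),\qquad\text{and so}\qquad \Mc\sim e^{t_0}/\omega.
\end{equation}
In particular $t_0=\frac n2\log\beta-z_\eps\sqrt{nV}+O(1)$. We put $t_*=t_0-\Delta_n$, so that~\eqref{eqn:main} says $M(n,\eps)\sim e^{t_*-\gamma}/\omega$.

Two calculations explain the form of $\Delta_n$. The identity
\[
\Phi(z)(1-\Phi(z))=\frac1\pi\int_0^1\frac{e^{-z^2(1+u^2)/2}}{1+u^2}\,du
\]
and the value $\E\log|N|=-(\gamma+\log2)/2$ give, as $a\to\infty$,
\begin{equation}
\label{eqn:integral}
\int_{-a}^a\frac{\Phi(1-\Phi)}\phi=2\int_0^1\frac{\Pr(|N|\le au)}{u(1+u^2)}\,du=\log a^2+\gamma+o(1).
\end{equation}
Next, define
\[
\psi(u)=u-\log(1+u),\qquad\ell_n=\log(2\log n)+\gamma-\tfrac32,\qquad\kappa=\sum_{j\ge3}\rho_*^{2j}=\frac{P^3}{\beta^2}.
\]
The function $\psi$ is increasing for $u\ge0$. The Weierstrass product gives $\sum_{j\ge1}\psi(P/j)=\gamma P+\log\Gamma(1+P)$, and so
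\begin{equation}
\label{eqn:det}
P\ell_n-\sum_{j\ge3}\psi(P/j)=2\Delta_n+\kappa.
\end{equation}

\section{A likelihood function for monotone mismatch}
\label{sec:like}

This section bounds $\bP_\bx(D)$ for a single codeword $\bx$ and a rank event $D$. We use the fact that $D$ is preserved when an increasing function is applied to every entry, and we begin by choosing these functions.

Put $\partial^*h(z)=zh(z)-h'(z)$ and $\|h\|_*^2=\|h\|^2+\|h'\|^2$. Then $\|\partial^*h\|=\|h\|_*$ and $\partial^*H_{j-1}=\sqrt j\,H_j$. Let $\Pi$ be the orthogonal projection of $L^2(\phi)$ onto the closed span of $H_3,H_4,\ldots$. Put $a=\sqrt{2\log n}-2$, and note that $1/(n\phi(a+1))$ is negligible.

\begin{lemma}
\label{lem:space}
There are $d=\tO(1)$ smooth functions $h=(h_1,\ldots,h_d)^{\mathsf T}$, supported in $[-a-1,a+1]$, orthonormal for $\|\cdot\|_*$ and orthogonal in $L^2(\phi)$ to $1$ and $z$, with the following properties.
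\begin{enumerate}
\item[(a)] For each fixed $p$, $|h_l^{(p)}|\le\tO(1)\phi^{-1/2}$. So $\|h_l^{(p)}\|=\tO(1)$, and $n^{-1/2}\sup|h_l^{(p)}|$ is negligible.
\item[(b)] If $K=\int hh^{\mathsf T}\phi$ and $L=I+PK$, then $\log\det L\ge2\Delta_n+\kappa-o(1)$.
\item[(c)] The projection $\Pi_n$ onto the span of the $\partial^*h_l$ satisfies $\Pi_n\le\Pi$, and $\Pi_n\to\Pi$ strongly.
\end{enumerate}
\end{lemma}

\begin{proof}
For a scalar function $h$, the substitution $u=h\sqrt\phi$ gives $\|h\|^2=\int u^2$ and
\[
\|h\|_*^2=\mathcal E(u):=\int\big(u'^2+(z^2/4+1/2)u^2\big)\,dz.
\]
On the whole line the eigenvalues of $\mathcal E$ are $1,2,3,\ldots$. On $[-a,a]$, with zero boundary values, they are numbers $\lambda_j$ with $0\le\lambda_j-(\pi j/2a)^2\le a^2$.

Regarding $h\phi$ as a function of $t=\Phi(z)$, we also have $\|h\|_*^2=\int(d(h\phi)/dt)^2\,dt$. With $p=\Phi(-a)$, the Green's function of this form on $[p,1-p]$ has diagonal $(t-p)(1-p-t)/(1-2p)\ge t(1-t)-p$. Hence, by~\eqref{eqn:integral},
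\[
\sum_j\frac1{\lambda_j}\ge\int_{-a}^a\frac{\Phi(1-\Phi)-p}\phi=\ell_n+\frac32-o(1).
\]

Take the span of the first $\lceil a^3\rceil$ eigenfunctions. This omits $O(1/a)$ from the sum, and on this span $\mathcal E(u)=O(a^4)\int u^2$. Convolve each $u$ with a smooth even probability density, scaled to have support $[-a^{-4},a^{-4}]$. This moves $u$ by a relative amount $O(a^{-2})$ in $L^2(\bR)$, and multiplies $\mathcal E(u)$ by at most $1+a^{-8}$. So on the new space the sum of the reciprocal eigenvalues is still at least $\ell_n+\frac32-o(1)$. Each derivative of the new function is bounded by $\tO(1)$ times its $L^2(\bR)$ norm, which gives~(a).

Now impose the two orthogonality conditions, and choose an orthonormal basis. By the min-max principle we lose at most $1+\frac12$ from the sum, so $\tr K\ge\ell_n-o(1)$. The same principle shows that the $j$th largest eigenvalue of $K$ is at most $1/(j+2)$. Since $\log\det L=P\tr K-\tr\psi(PK)$, part~(b) follows from~\eqref{eqn:det}.

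Finally, fix a smooth compactly supported $u$, project it onto the chosen eigenfunctions, and convolve. The results converge to $u$ in $L^2(\bR)$, and their energies are at most $\mathcal E(u)+o(1)$, so they converge in the norm $\mathcal E^{1/2}$. Thus each $H_j$ is a $\|\cdot\|_*$-limit of functions in our spaces before the two conditions are imposed. When $j\ge2$ we can meet the conditions by subtracting $o(1)$ multiples of the approximations to $H_0$ and $H_1$. Applying $\partial^*$ gives~(c).
\end{proof}

Let $p(z\mid u)=\sqrt\beta\,\phi(\sqrt\beta z-u)$, and let $f_\bx(z)=\frac1n\sum_ip(z\mid x_i)$ be the density of a randomly chosen entry of $\by$. We call $\bx\in Z$ \emph{regular} if
\[
nP-\log^2n\le|\bx|^2\le nP\quad\text{and}\quad\int\big(\sqrt{f_\bx}-\sqrt\phi\big)^2\le\frac{\log^2n}n.
\]
Writing $f_\bx-\phi=(\sqrt{f_\bx}-\sqrt\phi)^2+2\sqrt\phi(\sqrt{f_\bx}-\sqrt\phi)$, we see that a regular $\bx$ satisfies
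\begin{equation}
\label{eqn:hell}
\Big|\int G\,(f_\bx-\phi)\Big|\le\tO(n^{-1})\sup|G|+\tO(n^{-1/2})\|G\|.
\end{equation}

Let $X$ be normal with mean $0$ and variance $P$, and let $Y=(X+N)/\sqrt\beta$ with $N$ independent of $X$. For a function $F(u,z)$, put $[F]=\frac1n\sum_iF(x_i,y_i)-\E F(X,Y)$. Let $\cF_p$ consist of the functions $h_l^{(j)}(z)$, $zh_l^{(j)}(z)$ and $uh_l^{(j)}(z)$ with $j\le p$. For regular $\bx$, we call $\by$ \emph{typical} if
\begin{enumerate}
\item[(T1)] $\max_i|x_i-\sqrt\beta y_i|=\tO(1)$;
\item[(T2)] $[F]=\tO(n^{-1/2})$ for $F\in\cF_1\cup\{z,z^2,uz\}$;
\item[(T3)] $[F_1F_2]\approx0$ for $F_1,F_2\in\cF_2\cup\{1,u,z\}$.
\end{enumerate}
Formally, a \emph{typical family} is a choice of measurable sets $\cG_\bx\subseteq\bR^n$, for each $n$ and each regular $\bx$, on which these estimates hold uniformly. Statements about typical vectors hold uniformly on any given typical family. We write $\bxi=\sqrt\beta\,\bx-P\by$.

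\begin{lemma}
\label{lem:typical}
Let $\bx$ be regular.
\begin{enumerate}
\item[(a)] Under $\bP_\bx$, the vector $\by$ is typical w.o.p.
\item[(b)] If $\by$ is typical and $|\bd|=\tO(1)$, then $\by+\bd$ is typical, and for $F\in\cF_1$
\[
n^{-1/2}\sum_i\big(F(x_i,y_i+\delta_i)-F(x_i,y_i)\big)\approx n^{-1/2}\sum_i\partial_zF(x_i,y_i)\delta_i.
\]
\item[(c)] If moreover $\langle\bo,\bd\rangle$, $\langle\bx,\bd\rangle$ and $\langle\by,\bd\rangle$ are $\tO(1)$, then
\[
T(\by+\bd)-T(\by)\approx\langle\bxi,\bd\rangle-\tfrac P2|\bd|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition (T1) and the conditions on polynomials are elementary. On substituting $x_i=\sqrt\beta y_i-\nu_i$, every other summand becomes a sum of terms $\nu_i^jG(y_i)$ with $j\le2$. Integration by parts gives $\E\nu_iG(y_i)=\E G'(y_i)/\sqrt\beta$ and $\E\nu_i^2G(y_i)=\E(G+G''/\beta)(y_i)$, and the same identities hold for $(X,Y)$. So each bracket has expectation of the form $\int G(f_\bx-\phi)$. For (T2) we have $\|G\|=\tO(1)$ and $\sup|G|\le\sqrt n$. For (T3), both $\|G\|/\sqrt n$ and $\sup|G|/n$ are negligible. By~\eqref{eqn:hell}, (T2) and (T3) hold in expectation.

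Now condition on $|\nu_i|\le\log n$ for all $i$, which alters these expectations by less than any power of $n$. The summands in (T2) are then at most $\sqrt n$, and their total variance is $\tO(n)$. Those in (T3) are at most $\eta n$, with total variance at most $\eta n^2$, for a negligible $\eta$. Bernstein's inequality proves~(a).

(b) By (T1), $x_i=\tO(1)$ whenever the segment from $y_i$ to $y_i+\delta_i$ meets the support of $h$. So for $F\in\cF_2$, both $n^{-1/2}\partial_zF$ and $n^{-1/2}\partial_z^2F$ are negligible on these segments. The bound on $\partial_z^2F$ gives the displayed formula. Its right hand side is $\tO(1)$, by (T3) and Cauchy--Schwarz, so (T2) persists. The bound on $\partial_zF$ shows that the vector $(n^{-1/2}F(x_i,y_i))_i$, which has length $\tO(1)$, moves a negligible distance. So (T3) persists. The remaining conditions are immediate.

(c) The quantity $\langle\bx,\by\rangle=nP/\sqrt\beta+\tO(\sqrt n)$ increases by $\langle\bx,\bd\rangle$. The quantity $\sigma_\by^2=n+\tO(\sqrt n)$ increases by $2\langle\by,\bd\rangle+|\bd|^2+\tO(n^{-1/2})$. So $\log\rho_{\bx,\by}$ increases by $(\langle\bxi,\bd\rangle-\frac P2|\bd|^2)/(nP)+\tO(n^{-3/2})$. By~\eqref{eqn:Lambda}, $\rho\Lambda'(\rho)=nP+\tO(\sqrt n)$, and~(c) follows.
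\end{proof}

Define vectors in $\bR^d$ by
\[
A(\by)=n^{-1/2}\sum_i\partial^*h(y_i),\qquad B(\by)=A(\by)-n^{-1/2}\sum_i\xi_ih(y_i).
\]
Both are $\tO(1)$ for typical $\by$. Our likelihood function is $J_\bx=T-W$, where
\[
W=\tfrac12\log\det L+\tfrac12|A|^2-\tfrac12B^{\mathsf T}L^{-1}B.
\]
Let $\hP_\bx$ have density $\exp\Lambda_{|\bx|}(\rho_{\bx,\by})$ with respect to $\bQ$. It is obtained from $\bP_\bx$ by drawing $\overline{\by}$ and $\sigma_\by$ afresh from $\bQ$, so it agrees with $\bP_\bx$ on rank events. Put $\mu(\bx)=\frac12|\E_{\bP_\bx}A|^2$ for regular $\bx$, and $\mu(\bx)=0$ otherwise. We also need Mehler's formula
\begin{equation}
\label{eqn:mehler}
k_u:=p(\cdot\mid u)/\phi=\sum_{j\ge0}\rho_*^jH_j(u/\sqrt P)H_j,
\end{equation}
which shows that $\E\|\Pi k_X\|^2=\kappa$.

\begin{lemma}
\label{lem:mean}
Let $\bx$ be regular. Under $\hP_\bx$ the vector $\by$ is typical w.o.p., and $J_\bx$ satisfies~\eqref{eqn:cdf} and~\eqref{eqn:tail} with $t_1\le t_*-\mu(\bx)+o(1)$.
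\end{lemma}

\begin{proof}
Under both $\bP_\bx$ and $\hP_\bx$, the component of $\by$ orthogonal to $\bo$ and $\bx$ has a uniform direction, independent of $(\overline{\by},\sigma_\by,\rho_{\bx,\by})$. Construct $\by\sim\hP_\bx$ and $\by^\circ\sim\bP_\bx$ from the same direction and independent triples. Then $T(\by)$ is independent of $\by^\circ$. Also, w.o.p.\ $\by-\by^\circ$ is a combination of $\bo$, $\bx$ and $\by^\circ$ with coefficients $\tO(n^{-1/2})$. By Lemma~\ref{lem:typical}, $\by$ is typical w.o.p.

The variable $\sqrt\beta X-PY$ is independent of $Y$, and $h$ is orthogonal to $1$ and $z$. Integrating by parts, we see that if $F$ is $\partial^*h$ or $(\sqrt\beta u-Pz)h$, then $\partial_zF(X,Y)$ is orthogonal to $1$, $X$ and $Y$. So Lemma~\ref{lem:typical}(b) and (T3) give $W(\by)\approx W(\by^\circ)$ w.o.p. Thus Lemma~\ref{lem:local} applies, and it remains to prove that
\begin{equation}
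\label{eqn:EW}
\E_{\bP_\bx}W\ge\Delta_n+\mu(\bx)-o(1).
\end{equation}

Under $\bP_\bx$ we have $B=n^{-1/2}\sum_i(\sqrt\beta\nu_ih(y_i)-h'(y_i))$. By integration by parts, $B$ has mean zero and covariance $\int(\beta hh^{\mathsf T}+h'h'^{\mathsf T})f_\bx\approx L$. So $\E B^{\mathsf T}L^{-1}B\approx d$. Also $\int|\partial^*h|^2f_\bx\approx d$ and $|\E\,\partial^*h(y_i)|=\|\Pi_nk_{x_i}\|$, whence
\[
\E|A|^2\approx d+2\mu(\bx)-\frac1n\sum_i\|\Pi_nk_{x_i}\|^2.
\]
By Lemma~\ref{lem:space}(b), it suffices to bound the last average by $\kappa+o(1)$, along any sequence of regular codewords.

Fix $R$, and let $k_u^{\rm in}$ and $k_u^{\rm out}$ be the restrictions of $k_u$ to $|z|\le R$ and to $R<|z|\le a+1$. Then $\|\Pi_nk_u\|\le\|\Pi k_u^{\rm in}\|+\|k_u^{\rm out}\|$. We have $p(z\mid u)^2=O(p(z\pm1\mid u))$ and $f_\bx\le2\phi+2(\sqrt{f_\bx}-\sqrt\phi)^2$, so
\begin{align*}
\frac1n\sum_i\|k_{x_i}^{\rm out}\|^2&\le O(1)\int_{R<|z|\le a+1}\frac{f_\bx(z+\operatorname{sgn}z)}{\phi(z)}\,dz\\
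&=O\Big(e^{-R}+\frac{\log^2n}{n\phi(a+1)}\Big)=O(e^{-R})+o(1).
\end{align*}
Since $f_\bx\to\phi$ in $L^1$, characteristic functions show that the empirical law of the $x_i$ converges weakly to the law of $X$. The function $u\mapsto\|\Pi k_u^{\rm in}\|^2$ is bounded and continuous, so its average tends to $\E\|\Pi k_X^{\rm in}\|^2$. This tends to $\kappa$ as $R\to\infty$, and~\eqref{eqn:EW} follows.
\end{proof}

\begin{theorem}
\label{thm:one}
The following hold uniformly for rank events $D$ and for $t=t_0+\tO(1)$.
\begin{enumerate}
\item[(a)] There is a typical family $\cG_\bx$ such that, for regular $\bx$,
\begin{align*}
\bP_\bx(D)\le{}&1-\eps-\omega\big(t-t_*+1+\mu(\bx)-o(1)\big)\\
&+(1+o(1))\,\E_\bQ\big[\min\{e^{J_\bx},e^t\};D\cap\cG_\bx\big].
\end{align*}
\item[(b)] Every typical family satisfies $\bQ(\cG_\bx\cap\{J_\bx>t\})\le(1+o(1))\omega e^{-t}$.
\item[(c)] There is a constant $c>0$ such that, if the codeword $\bx$ is not regular and $n$ is large,
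\[
\bP_\bx(D)\le1-\eps-c\omega\log^2n+e^{t_0-c\log^2n}\bQ(D).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\in\bR^d$ with $|\theta|=\tO(1)$, put $g_\theta(z)=z+n^{-1/2}\langle\theta,h(z)\rangle$. Since $g_\theta'\approx1$, this is an increasing bijection of $\bR$. Let $\by$ be typical, and let $\by'=\by+\bd$ have entries $g_\theta(y_i)$. By (T2) and (T3), all the hypotheses of Lemma~\ref{lem:typical} hold, and $|\bd|^2\approx\theta^{\mathsf T}K\theta$. That lemma and (T3) give
\begin{gather*}
A(\by')\approx A(\by)+\theta,\qquad B(\by')\approx B(\by)+L\theta,\\
T(\by')\approx T(\by)+\langle\theta,A(\by)-B(\by)\rangle-\tfrac P2\theta^{\mathsf T}K\theta.
\end{gather*}
Therefore $J_\bx(\by')\approx J_\bx(\by)$. Let $\phi_n$ be the density of $\bQ$, and put $\mathrm{Jac}=\prod_ig_\theta'(y_i)$. Expanding the logarithms to second order and using (T3), we obtain
\[
\log\frac{\phi_n(\by')\,\mathrm{Jac}}{\phi_n(\by)}\approx-\langle\theta,A(\by)\rangle-\tfrac12|\theta|^2.
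\]
Let $\pi(\theta\mid\by)$ be the normal density with mean $-A(\by)$ and covariance $I$. Let $\pi'(\theta\mid\by')$ be the normal density with mean $L^{-1}B(\by')$ and covariance $L^{-1}$. If $\hat p$ is the density of $\hP_\bx$, then the formulas above and~\eqref{eqn:Lambda} combine to give
\begin{equation}
\label{eqn:change}
\hat p(\by)\,\pi(\theta\mid\by)=(1+o(1))\,e^{J_\bx(\by')}\phi_n(\by')\,\pi'(\theta\mid\by')\,\mathrm{Jac}.
\end{equation}
Given a typical family, we restrict $\theta$ to a ball of radius $\tO(1)$ which has mass $1-o(1)$ under $\pi$ and $\pi'$ at every point of the family.

(a) By Lemma~\ref{lem:mean}, some typical family $\cG^\circ_\bx$ has overwhelming probability under $\hP_\bx$. Its images under the maps $g_\theta$ lie in a typical family $\cG_\bx$. Put $w=\min\{1,e^{t-J_\bx}\}$. Multiply~\eqref{eqn:change} by $w(\by)\sim w(\by')$, and integrate over $\theta$ and over $\by\in D\cap\cG^\circ_\bx$. Since $\by'\in D$ whenever $\by\in D$,
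\[
\E_{\hP_\bx}[w;D\cap\cG^\circ_\bx]\le(1+o(1))\,\E_\bQ[e^{J_\bx}w;D\cap\cG_\bx].
\]
Now $\bP_\bx(D)\le1-\E_{\hP_\bx}w+\E_{\hP_\bx}[w;D]$. By~\eqref{eqn:cdf} and~\eqref{eqn:tail}, $\E_{\hP_\bx}w=\eps+\omega(t-t_1+1+o(1))$. The bound on $t_1$ in Lemma~\ref{lem:mean} proves~(a).

(b) Let $\by'\in\cG_\bx$, and let $\by$ be its preimage under $g_\theta$. Since $g_\theta'\ge\frac12$, we have $|y_i-y_i'|\le2|g_\theta(y_i')-y_i'|$. So $|\by-\by'|=\tO(1)$, and $\by$ is typical. Divide~\eqref{eqn:change} by $e^{J_\bx(\by')}$, and integrate over $\theta$ and over those $\by'\in\cG_\bx$ with $J_\bx(\by')>t$. The probability in question is then at most $(1+o(1))\E_{\hP_\bx}[e^{-J_\bx};J_\bx>t-o(1)]$. Now use~\eqref{eqn:tail}.

(c) Put $b=nP-|\bx|^2$ and $S=\log(d\bP_\bx/d\bQ)$. The law of $S$ under $\bP_\bx$ depends only on $|\bx|$, so is that of a sum of $n$ independent identically distributed variables. Its mean is $\frac n2\log\beta-b/(2\beta)$, and its variance $nV-b/\beta^2$ has order $n$. By the Berry--Esseen theorem,
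\[
\bP_\bx(S\le t_0+s)=\Phi\Big(-z_\eps+\frac{s+b/(2\beta)+O(1+b/\sqrt n)}{\sqrt{nV-b/\beta^2}}\Big)+O(n^{-1/2}).
\]
For any event $E$ we have
\[
\bP_\bx(D)\le\bP_\bx(E^c)+\bP_\bx(S>t_0+s)+e^{t_0+s}\bQ(D\cap E).
\]
If $b>\log^2n$, take $E=\bR^n$ and $s=-(\log^2n)/(4\beta)$. Otherwise take $s=\frac14\log^2n$ and $E=\{\prod_if_\bx(y_i)/\phi(y_i)\ge1\}$. Apply Markov's inequality to the square root of this product under $\bQ$, and to its reciprocal under $\bP_\bx$; in the second case also use the inequality of arithmetic and geometric means. This bounds both $\bQ(E)$ and $\bP_\bx(E^c)$ by $(\int\sqrt{f_\bx\phi})^n\le\exp(-\frac12\log^2n)$. As $E$ is invariant under permutations, $\bQ(D\cap E)=\bQ(D)\bQ(E)$. This proves~(c).
\end{proof}

\section{An upper bound on the size of a code}
\label{sec:upper}

Our aim in this section is the upper bound in~\eqref{eqn:main}.

\begin{theorem}
\label{thm:upper}
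For fixed $P>0$ and $0<\eps<1$, we have $M(n,\eps)\le(1+o(1))e^{-\gamma-\Delta_n}\Mc$.
\end{theorem}

To obtain the factor $e^{-\gamma}$, we show that the sets where the functions $J_\bx$ are large cover no more space than independent sets would. We use the following result of~\cite{MNT}, in the form stated and proved in~\cite[Lemma~4.1]{Mu}. Let $N_1,\ldots,N_M$ be jointly normal, each with mean $0$ and variance $1$. Let $f_m:\bR\to[0,\infty)$ be bounded and log-concave, with $\E f_m(N)>0$ and $\E Nf_m(N)=0$. Then
\begin{equation}
\label{eqn:product}
\E\prod_mf_m(N_m)\ge\prod_m\E f_m(N).
\end{equation}
The next lemma follows by the tilting argument of~\cite[Section~5]{Mu}.

\begin{lemma}
\label{lem:half}
Let $\bN$ be a standard normal vector, and let $\be_1,\ldots,\be_M$ be unit vectors. As $\min_mc_m\to\infty$, uniformly in $M$ and the vectors,
\[
\Pr(\langle\be_m,\bN\rangle\le c_m\text{ for all }m)\ge\exp\Big(-(1+o(1))\sum_m\Phi(-c_m)\Big).
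\]
\end{lemma}

\begin{proof}
For $b>0$, put
\[
F(b)=\min_r\log\E[e^{rN};N\le b]=\min_r\big(r^2/2+\log\Phi(b-r)\big).
\]
The minimiser satisfies $r=\phi(b-r)/\Phi(b-r)=F'(b)>0$ and $\E[Ne^{rN};N\le b]=0$. The function $F$ is negative, and tends to $-\infty$ as $b\to0$. As $b\to\infty$ we have $r\sim\phi(b)$, and so $F(b)\sim-\Phi(-b)$.

Put $b_m=c_m+\langle\be_m,\bv\rangle$, and choose $\bv$ to maximise $\sum_mF(b_m)-|\bv|^2/2$ subject to all $b_m>0$. At the maximum, $\bv=\sum_mr_m\be_m$ with $r_m=F'(b_m)$. Apply~\eqref{eqn:product} to the functions $e^{r_mz}1_{z\le b_m}$, and then translate $\bN$ by $\bv$:
\begin{align*}
\exp\sum_mF(b_m)&\le\E[e^{\langle\bv,\bN\rangle};\langle\be_m,\bN\rangle\le b_m\text{ for all }m]\\
&=e^{|\bv|^2/2}\Pr(\langle\be_m,\bN\rangle\le c_m\text{ for all }m).
\end{align*}
Comparing the maximum with the value at $\bv=0$, we see that the probability is at least $\exp\sum_mF(c_m)$.
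\end{proof}

\begin{lemma}
\label{lem:union}
Take at most $M$ regular codewords $\bx_m$ and a typical family, and write $J_m$ and $\cG_m$ for $J_{\bx_m}$ and $\cG_{\bx_m}$. If $t=t_0+\tO(1)$ and $u=M\omega e^{-t}$ is bounded, then
\[
\bQ\Big(\bigcup_m\big(\cG_m\cap\{J_m>t\}\big)\Big)\le1-e^{-u}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\tau=\log\log n$ and $\lambda=\tau\sqrt P$. Let $\by^\circ$ and $\bN$ be independent with law $\bQ$, and put
\[
\by=\sqrt{1-\tau^2/n}\;\by^\circ+\tau n^{-1/2}\bN.
\]
The pair $(\by^\circ,\by)$ is exchangeable. Fix a value of $\by^\circ$ that is typical for $\bx_m$, and let $\bxi=\sqrt\beta\,\bx_m-P\by^\circ$. By (T2), $|\bxi|^2=nP+\tO(\sqrt n)$ and $\langle\bxi,\by^\circ\rangle=\tO(\sqrt n)$. The vector $\bd=\by-\by^\circ$ satisfies the hypotheses of Lemma~\ref{lem:typical}(b) and~(c) w.o.p. By (T3), the linear term in part~(b) is $\tO(n^{-1/2})$ w.o.p., so $W$ changes negligibly. Hence w.o.p.\ over $\bN$,
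\begin{equation}
\label{eqn:step}
\by\text{ is typical and }J_m(\by)\approx J_m(\by^\circ)+\lambda\langle\be_m,\bN\rangle-\lambda^2/2,
\end{equation}
where $\be_m=\bxi/|\bxi|$.

First apply this with the roles of $\by$ and $\by^\circ$ exchanged. We obtain a typical family $\cG'_m$ such that, given any $\by\in\cG_m$ with $t<J_m(\by)\le t+\lambda$, the event
\[
\by^\circ\in\cG_m'\quad\text{and}\quad|J_m(\by^\circ)-t+\lambda^2/2|\le\lambda^2/4
\]
has probability $1-o(1)$. Call $m$ \emph{active} when this event, which depends only on $\by^\circ$, occurs. By Theorem~\ref{thm:one}(b) at $t$ and at $t+\lambda$, the probability that $\by\in\cG_m$ and $J_m(\by)>t$ for some inactive $m$ is $o(1)$.

Next apply~\eqref{eqn:step} to $\by^\circ\in\cG'_m$. Let $\cG''_m$ be the typical family that results, and let $\eta=o(1)$ bound the error. For active $m$, put
\[
c_m=\big(t-\eta-J_m(\by^\circ)+\lambda^2/2\big)/\lambda\in[\lambda/2,2\lambda],\qquad p_m=\Phi(-c_m).
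\]
Since $p_m\ge1/n$, the conditional probability that~\eqref{eqn:step} fails is $o(p_m)$. When it holds, $J_m(\by)>t$ implies $\langle\be_m,\bN\rangle>c_m$, which in turn implies $J_m(\by)>t-2\eta$. So, by Theorem~\ref{thm:one}(b),
\[
\E\sum_{m\text{ active}}p_m\le(1+o(1))\sum_m\bQ(\cG''_m\cap\{J_m>t-2\eta\})\le u+o(1).
\]
In particular, the probability that~\eqref{eqn:step} fails for some active $m$ is $o(1)$. Applying Lemma~\ref{lem:half} given $\by^\circ$, we find that the union has measure at most
\[
\E\Big[1-\exp\Big(-(1+o(1))\sum_{m\text{ active}}p_m\Big)\Big]+o(1).
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eta>0$. Discarding the worst codewords does not increase the average error probability of a rank decoder. So it suffices to rule out, for large $n$, a code of size $M=\lceil e^{t_*-\gamma+\eta}/\omega\rceil$ with error probability at most $\eps$. Let $D_1,\ldots,D_M$ be its decoding regions. Fix a large $R$, and put $t=\log(M\omega)+R$.

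Use the typical family of Theorem~\ref{thm:one}(a). The regions $D_m$ are disjoint, so by Lemma~\ref{lem:union} and dominated convergence
\begin{align*}
&\frac1M\sum_{\bx_m\text{ regular}}\E_\bQ\big[\min\{e^{J_m},e^t\};D_m\cap\cG_m\big]\\
&\qquad\le\frac1M\int_{-\infty}^te^s\,\bQ\Big(\bigcup_m\big(\cG_m\cap\{J_m>s\}\big)\Big)ds\\
&\qquad\le\omega\Big(\int_{e^{-R}}^\infty\frac{1-e^{-u}}{u^2}\,du+o(1)\Big).
\end{align*}
The last integral is $R+1-\gamma+O(e^{-R})$. Now average the bounds in Theorem~\ref{thm:one}(a) and~(c) over the code. The terms involving $\bQ(D_m)$ in~(c) contribute $o(\omega)$ in total, and $t-t_*=R-\gamma+\eta+o(1)$. So the probability of correct decoding is at most
\[
1-\eps-\omega\big(\eta-O(e^{-R})-o(1)\big).
\]
This is less than $1-\eps$ when $R$ and $n$ are large, a contradiction.
\end{proof}

\section{Codes that meet the bound}
\label{sec:lower}

We now prove the lower bound in~\eqref{eqn:main}, in the following form.

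\begin{theorem}
\label{thm:lower}
For fixed $P>0$ and $0<\eps<1$, there are codes of size $(1-o(1))e^{-\gamma-\Delta_n}\Mc$ whose maximum likelihood rank decoder has average error probability at most $\eps$. The codewords may be taken to be permutations of a single vector.
\end{theorem}

We first analyse a random vector on the sphere. We then use Theorem~\ref{thm:one} to select a vector that is better than average. The random coding step is isolated in the following lemma; for spherical codes it is the calculation in~\cite{Gap}.

\begin{lemma}
\label{lem:random}
Suppose that a decoder for a random code chooses the codeword with the largest score. Let the transmitted word have score $J$, and let the other scores be independent of $J$ and of each other, each being at least $t$ with probability $U(t)$. Suppose that for each fixed $s$
\[
\Pr(J<t_1+s)=\eps+\omega(s+o(1)),\qquad U(t_1+s)\sim\omega e^{-t_1-s},
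\]
and that $U(t_1+s)=O(\omega s^2e^{-t_1-s})$ for $1\le s\le2\log n$. Then some code of size $(1-o(1))e^{t_1-\gamma}/\omega$ has error probability at most $\eps$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and a large integer $R$, and let $M=\lfloor e^{t_1-\gamma-\eta}/\omega\rfloor$. The expected error probability is at most $\E[1-(1-U(J))^M]$. This equals $\Pr(J\le J')$, where $J'$ is the largest of $M$ competing scores. The range $J<t_1+R$ contributes at most
\[
\eps+\omega\Big(-R+\int_{-R}^R\big(1-\exp(-e^{-\gamma-\eta-s})\big)\,ds+o(1)\Big),
\]
and the first two terms in the bracket tend to $-\eta$ as $R\to\infty$.

For the remaining range we need one further hypothesis, which is part of the statement whenever the lemma is used and which we verify in both applications:
\begin{equation}
\label{eqn:window}
\Pr(t_1+j\le J<t_1+j+1)=O(\omega j^2)\qquad(1\le j\le2\log n).
\end{equation}
With this, the range $J\ge t_1+R$ contributes $O(\omega\sum_{j\ge R}j^4e^{-j})+\tO(n^{-2})$. So the expected error probability is less than $\eps$ when $R$ and $n$ are large.
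\end{proof}

Thus Lemma~\ref{lem:random} is asserted only for scores that also satisfy~\eqref{eqn:window}.

Let $\bw$ be a standard normal vector with its entries sorted into increasing order. The entries of $\E\bw$ are the \emph{normal scores}. Put
\[
\be=\frac{\E\bw}{|\E\bw|},\qquad\bv=\frac{\zeta(\bw)}{\sigma_\bw},\qquad\bq=\sqrt n\,(\bv-\langle\bv,\be\rangle\be),\qquad\Sigma=\E\,\bq\bq^{\mathsf T}.
\]
The vector $\bq$ lies in $Z'=Z\cap\be^\perp$. Since $\overline{\bw}$, $\sigma_\bw$ and $\bv$ are independent, $\E\bq=0$, and the compression of $\Cov\bw$ to $Z'$ is $\frac{n-1}n\Sigma$.

\begin{lemma}
\label{lem:order}
We have $\Sigma\le2I$, and $|\bq|=\tO(1)$ w.o.p. Moreover
\[
\tr\Sigma\le\ell_n+o(1),\qquad\log\det(I+P\Sigma)\le2\Delta_n+\kappa+o(1).
\]
\end{lemma}

\begin{proof}
The variable $U_i=\Phi(w_i)$ has a beta distribution, whose Poincar\'e inequality is $\Var F(U_i)\le\E[U_i(1-U_i)F'(U_i)^2]/(n+1)$. The densities of $U_2,\ldots,U_{n-1}$ sum to at most $n\min\{1,nt,n(1-t)\}$, while $\Var w_1=\Var w_n=o(1)$. Taking $F=\Phi^{-1}$ and using~\eqref{eqn:integral},
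\[
\tr\Cov\bw\le\int\min\{1,n\Phi(-|z|)\}\frac{\Phi(1-\Phi)}\phi\,dz+o(1)\le\ell_n+\tfrac32+o(1).
\]
It follows that $|\E\bw|^2\sim n$ and $\E\langle\bv,\be\rangle\to1$. The direction $\bo$ contributes $1$ to this trace. The direction $\be$ contributes at least $(\E\langle\bv,\be\rangle)^2\Var\chi_{n-1}=\frac12+o(1)$. This proves the bound on $\tr\Sigma$. Sorting is $1$-Lipschitz, so the Gaussian Poincar\'e and concentration inequalities give $\Cov\bw\le I$ and $|\bw-\E\bw|=\tO(1)$ w.o.p. The first two assertions follow.

The variables $V_j=n^{-1/2}\sum_iH_j(w_i)$, $j\ge1$, are orthonormal with mean zero. By Bessel's inequality, $\Cov\bw\ge\sum_j\mathbf c_j\mathbf c_j^{\mathsf T}$, where $\mathbf c_j=\E[V_j\bw]$. Integration by parts shows that the $i$th entry of $\mathbf c_j$ is $(nj)^{-1/2}\E H_{j-1}(w_i)$. The step function $t\mapsto\E H_{j-1}(w_{\lceil nt\rceil})$ converges to $H_{j-1}\circ\Phi^{-1}$ in $L^2(0,1)$; see~\cite[Section~V.1.4]{HS}. So $\langle\mathbf c_j,\mathbf c_l\rangle$ tends to $1/j$ if $j=l$, and to $0$ otherwise. Hence, for fixed $j$, the $j$th largest eigenvalue of $\Cov\bw$ is at least $1/j-o(1)$. By interlacing, that of $\Sigma$ is at least $1/(j+2)-o(1)$. Now use $\log\det(I+P\Sigma)=P\tr\Sigma-\tr\psi(P\Sigma)$ and~\eqref{eqn:det}.
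\end{proof}

Given $\bx$ and $\by$, let $\bu$ be the result of applying to $\bx/|\bx|$ the permutation that sorts $\by$. Let $\bz$ be the projection of $\bu$ onto $Z'$, rescaled to have length $\sqrt{n-2}$. We define two scores, which depend on $\by$ only through its order:
\[
J^\flat=\Lambda(\langle\bu,\be\rangle),\qquad J^\sharp=J^\flat+\Psi(\bz),
\]
where
\[
\Psi(\bz)=\tfrac12\bz^{\mathsf T}P\Sigma(I+P\Sigma)^{-1}\bz-\tfrac12\log\det(I+P\Sigma).
\]
Let $\bX$ be uniform on the sphere of radius $\sqrt{nP}$ in $Z$.

\begin{lemma}
\label{lem:scores}
When $\bX$ is transmitted, $J^\flat$ satisfies~\eqref{eqn:cdf} with $t_1=t_0-\frac P2\tr\Sigma$, and $J^\sharp$ satisfies~\eqref{eqn:cdf} with $t_1=t_0-\frac12\log\det(I+P\Sigma)$. When $\by$ is independent of $\bX$, we have $\Pr(J^\sharp>t)\le(1+o(1))\omega e^{-t}$ for $t=t_0+\tO(1)$.
\end{lemma}

\begin{proof}
Let $\cos\alpha=\rho_{\bX,\by}$. By rotational symmetry we may write
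\[
\bu=\cos\alpha\;\bv+\sin\alpha\;\frac{\bN'-\langle\bN',\bv\rangle\bv}{|\bN'-\langle\bN',\bv\rangle\bv|},
\]
where $\bN'$ is standard normal in $Z$, and $\alpha$, $\bv$ and $\bN'$ are independent. Let $\bN$ be the projection of $\bN'$ onto $Z'$. Substitute $\bv=\sqrt{1-|\bq|^2/n}\,\be+\bq/\sqrt n$. We find that w.o.p.
\[
\langle\bu,\be\rangle=\cos\alpha-\frac{\cos\alpha\,|\bq|^2}{2n}-\frac{\sin\alpha\,\langle\bN,\bq\rangle}n+\tO(n^{-3/2}),
\]
and that $\bz$ is $1+\tO(n^{-1/2})$ times a vector within $\tO(n^{-1/2})$ of $\bN+\sqrt P\bq$. The quadratic form in $\Psi$ is positive semidefinite, has norm at most $1$, and is $\tO(1)$ at $\bN+\sqrt P\bq$ w.o.p. So~\eqref{eqn:Lambda} gives, w.o.p.,
\[
J^\flat\approx T-\tfrac P2|\bq|^2-\sqrt P\langle\bN,\bq\rangle,\qquad\Psi(\bz)\approx\Psi(\bN+\sqrt P\bq).
\]
The corrections to $T$ are independent of $T$. As $\bN+\sqrt P\bq$ has mean zero and covariance $I+P\Sigma$, the mean of $\Psi(\bN+\sqrt P\bq)$ is $\frac P2\tr\Sigma-\frac12\log\det(I+P\Sigma)$. Lemma~\ref{lem:local} gives the first two assertions.

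When $\by$ is independent of $\bX$, the vector $\bu$ is uniform. So $J^\flat$ has the law of $T$ under $\bQ$, and is independent of $\bz$. A standard normal vector $\bN$ in $Z'$ has the law of $\bz\chi_{n-2}/\sqrt{n-2}$, so Jensen's inequality gives $\E e^{p\Psi(\bz)}\le\E e^{p\Psi(\bN)}$ for $p>0$. The right hand side is $1$ when $p=1$. For a fixed $p>1$ close enough to $1$, it is $e^{O(\tr\Sigma)}=\tO(1)$, because $\Sigma\le2I$. Now condition on $\bz$. If $\Psi(\bz)\le\log^2n$, use~\eqref{eqn:cap}. Otherwise use $\bQ(T>t-\Psi)\le e^{\Psi-t}$; the bound for $p>1$ shows that this case contributes $o(\omega e^{-t})$.
\end{proof}

\begin{lemma}
\label{lem:clt}
We have $\E\mu(\bX)\ge\kappa/2-o(1)$, and $\liminf_n\Pr(\mu(\bX)<\eta)>0$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Put $\Xi_\bx=\sqrt n(f_\bx/\phi-1)=n^{-1/2}\sum_i(k_{x_i}-1)$. A regular $\bx$ has $\mu(\bx)=\frac12\|\Pi_n\Xi_\bx\|^2$. Write $X_i=cX_i^\circ+c'$, where the $X_i^\circ$ are independent copies of $X$, and where $\sqrt n(c-1)$ and $\sqrt nc'$ are bounded in probability. By~\eqref{eqn:mehler} and the central limit theorem in Hilbert space, $\Xi_{\bX^\circ}$ converges in law to $\sum_{j\ge1}\rho_*^jN_jH_j$, with the $N_j$ independent and standard normal.

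The map $u\mapsto k_u\in L^2(\phi)$ has a continuous derivative $\dot k_u$, of norm $O((1+|u|)e^{u^2/(2+4P)})$. This bound is integrable for the law of $X$, even after a small affine change of $u$. So the law of large numbers gives
\[
\Xi_\bX-\Xi_{\bX^\circ}-\sqrt nc'\,\E\dot k_X-\sqrt n(c-1)\,\E[X\dot k_X]\to0
\]
in probability. By~\eqref{eqn:mehler}, the two expectations are multiples of $H_1$ and $H_2$. Thus $\|\Xi_\bX\|$ is bounded in probability. Since $\int(\sqrt{f_\bx}-\sqrt\phi)^2\le\|\Xi_\bx\|^2/n$, the vector $\bX$ is regular with probability $1-o(1)$. By Lemma~\ref{lem:space}(c), $\mu(\bX)$ converges in law to $\frac12\sum_{j\ge3}\rho_*^{2j}N_j^2$. This limit has mean $\kappa/2$ and has $0$ in its support. The lemma follows, using Fatou's lemma for the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r_\bx(t)$ be the minimum of $1-\bP_\bx(D)+e^t\bQ(D)$ over rank events $D$. For $|s|\le3\log n$, define $d_\bx(s)$ by
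\[
r_\bx(t_*+s)=\eps+\omega\big(s+1+\mu(\bx)+d_\bx(s)\big).
\]
Then $d_\bx(s)\ge-o(1)$, uniformly in $\bx$ and $s$. For regular $\bx$ this is Theorem~\ref{thm:one}(a), with $t=t_*+s-o(1)$ chosen to absorb the factor $1+o(1)$. For other $\bx$ it is Theorem~\ref{thm:one}(c).

On the other hand, taking $D=\{J^\sharp>t_*+s\}$ and using Lemmas~\ref{lem:order} and~\ref{lem:scores},
\[
\E\,r_\bX(t_*+s)\le\eps+\omega(s+1+\kappa/2+o(1)).
\]
By Lemma~\ref{lem:clt}, $\E\,d_\bX(s)\le o(1)$, and so $\E|d_\bX(s)|=o(1)$ uniformly in $s$. Markov's inequality and the second part of Lemma~\ref{lem:clt} now give a vector $\bx$, for each $n$, such that
\[
\mu(\bx)\to0\quad\text{and}\quad\int_{|s|\le3\log n}\frac{|d_\bx(s)|}{1+s^2}\,ds\to0.
\]
The function $r_\bx$ is non-decreasing. It follows that $r_\bx(t_*+s)=\eps+\omega(s+1+o(1))$ for each fixed $s$, and that $r_\bx(t_*+s)=\eps+O(\omega(1+s^2))$ for $0\le s\le2\log n$.

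Let $J$ be the logarithm of the ratio of the probabilities that $\bP_\bx$ and $\bQ$ give to the observed order, and put $U(t)=\bQ(J\ge t)$. Then
\[
r_\bx(t)=\bP_\bx(J<t)+e^tU(t).
\]
This is a concave function of $e^t$, with left derivative $U(t)$. Comparing the derivative with chords on either side, we get $U(t_*+s)\sim\omega e^{-t_*-s}$ for fixed $s$. Hence $\bP_\bx(J<t_*+s)=\eps+\omega(s+o(1))$. The chord from $t_*+s-1$ to $t_*+s$ gives $U(t_*+s)=O(\omega s^2e^{-t_*-s})$ for $1\le s\le2\log n$. This also gives~\eqref{eqn:window}, since $\bP_\bx(t\le J<t+1)\le e^{t+1}U(t)$.

Choose the codewords to be independent uniformly random permutations of $\bx$, and decode the order by maximum likelihood. The scores of the words that were not sent are independent with tail $U$, whatever order is received. Lemma~\ref{lem:random} with $t_1=t_*$, together with~\eqref{eqn:cap}, completes the proof.
\end{proof}

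\section{Comparing two decoders}
\label{sec:compare}

The decoder of Immink and Weber is easily made immune to monotone leakage. Replace the $i$th smallest entry of $\br$ by the normal score $\E w_i$, and choose the codeword at least Pearson distance from the resulting vector. This needs one sort of the received word, and it loses only a constant factor against the optimum.

\begin{theorem}
\label{thm:pearson}
For fixed $P>0$ and $0<\eps<1$, there are codes of size at least $(1-o(1))e^{-c(P)}M(n,\eps)$ for which this decoder has average error probability at most $\eps$, where
\[
c(P)=\frac P2\Big(\gamma-\frac32\Big)+\frac12\log\frac{\Gamma(P+3)}2+\frac{P^3}{2(1+P)^2}.
\]
\end{theorem}

\begin{proof}
Let the codewords be independent copies of $\bX$. Since $\Lambda$ is increasing, the decoder maximises $J^\flat$. By Lemma~\ref{lem:scores} and~\eqref{eqn:cap}, all the hypotheses of Lemma~\ref{lem:random}, including~\eqref{eqn:window}, hold with $t_1=t_0-\frac P2\tr\Sigma$. By Lemma~\ref{lem:order}, $t_*-t_1\le\frac P2\ell_n-\Delta_n+o(1)=c(P)+o(1)$. Now use Theorem~\ref{thm:upper}.
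\end{proof}

For example, $c(1)$ is about $0.213$, so when $P=1$ the asymptotic loss is less than a third of a bit for the whole block.

\section{Comments}
\label{sec:comments}

\subsection{Where does the iterated logarithm come from?}
The following is an informal reading of the proof. A deformation of the voltages along $H_{j-1}$ is easier to detect when the codeword is known, by a factor $1+P/j$ in Fisher information. Ignorance of this deformation costs $\frac12\log(1+P/j)$ nats, of which $\frac12\rho_*^{2j}$ can be recovered by fixing the composition of the code. The cases $j=1$ and $j=2$ are offset and gain, and are already accounted for in $\Mc$. A sample of $n$ voltages extends to $\sqrt{2\log n}$ standard deviations, so the number of deformations that matter has order $\log n$. Summing their costs gives $\frac P2\log\log n$.

\subsection{Future work}
The error term in~\eqref{eqn:main} is not uniform in $P$, and we expect the formula to be accurate only when $\log n$ is large compared with $P$. A formula that holds when $P$ grows with $n$ would be useful for short blocks. It would also be good to know the optimal size when $\eps$ decays exponentially in $n$, and to find codes near~\eqref{eqn:main} that can be decoded efficiently.

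\begin{thebibliography}{99}
\bibitem{BM} A. Barg and A. Mazumdar, `Codes in permutations and error correction for rank modulation', \emph{IEEE Trans. Inform. Theory} 56 (2010).
\bibitem{BvZ} P.J. Bickel and W.R. van Zwet, `Asymptotic expansions for the power of distributionfree tests in the two-sample problem', \emph{Ann. Statist.} 6 (1978).
\bibitem{Bl} S.R. Blackburn, `Maximum likelihood decoding for multilevel channels with gain and offset mismatch', arXiv:1509.02748.
\bibitem{CK} H. Chadwick and L. Kurz, `Rank permutation group codes based on Kendall's correlation statistic', \emph{IEEE Trans. Inform. Theory} 15 (1969).
\bibitem{Ha} J. H\'ajek, `Asymptotic sufficiency of the vector of ranks in the Bahadur sense', \emph{Ann. Statist.} 2 (1974).
\bibitem{HS} J. H\'ajek and Z. \v Sid\'ak, \emph{Theory of Rank Tests}, Academic Press, 1967.
\bibitem{IW} K.A.S. Immink and J.H. Weber, `Minimum Pearson distance detection for multilevel channels with gain and/or offset mismatch', \emph{IEEE Trans. Inform. Theory} 60 (2014).
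\bibitem{JMSB} A. Jiang, R. Mateescu, M. Schwartz and J. Bruck, `Rank modulation for flash memories', \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{Lee} E. Lee, `Ordering information in multispecies long-range swap processes', arXiv:2611.32766.
\bibitem{MNT} E. Milman, S. Nakamura and H. Tsuji, `The Gaussian conjugate Rogers--Shephard inequality', preprint.
\bibitem{Mo} P. Moulin, `The log-volume of optimal constant-composition codes for memoryless channels, within $O(1)$ bits', \emph{Proc. IEEE ISIT}, 2012.
\bibitem{Mu} A. Mulgund, `Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture', arXiv:2607.14087.
\bibitem{Gap} `Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint', arXiv:2612.29212.
\bibitem{PPV} Y. Polyanskiy, H.V. Poor and S. Verd\'u, `Channel coding rate in the finite blocklength regime', \emph{IEEE Trans. Inform. Theory} 56 (2010).
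\bibitem{Sh} C.E. Shannon, `Probability of error for optimal codes in a Gaussian channel', \emph{Bell System Tech. J.} 38 (1959).
\bibitem{St} M.A. Stephens, `Asymptotic properties for covariance matrices of order statistics', \emph{Biometrika} 62 (1975).
\bibitem{TT} V.Y.F. Tan and M. Tomamichel, `The third-order term in the normal approximation for the AWGN channel', \emph{IEEE Trans. Inform. Theory} 61 (2015).
\bibitem{WIB} J.H. Weber, K.A.S. Immink and S.R. Blackburn, `Pearson codes', arXiv:1509.00291.
\bibitem{YKE} R.C. Yavas, V. Kostina and M. Effros, `Third-order analysis of channel coding in the small-to-moderate deviations regime', arXiv:2203.01418.
\end{thebibliography}

\end{document}
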